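# A short proof of the evaluation complexity bound for general constrained nonlinear optimization using cubic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould, and Toint (2015) state that their two-phase cubic regularization method reaches either a scaled approximate KKT point or an approximate infeasible critical point in $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$ evaluations. We give a short, self-contained proof under their assumptions, which include Lipschitz-type smoothness, accurate Hessian approximations, bounded iterates, boundedly many line searches per step, and $\epsilon_d\le\epsilon_p^{1/3}$. One estimate on the residual norm serves both phases. We correct two misprinted tolerances and make explicit a rule that keeps the regularization weight bounded. We also show that the published conclusion about the final point can fail if convex constraints are present and the last step overshoots its target. We prove that conclusion in every other case, and without exception for a variant in which the target may slide during the step.

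**Key words.** evaluation complexity, constrained nonlinear optimization, least-squares problems, cubic regularization

**AMS subject classifications.** 90C60, 90C30, 90C26, 65K05

## 1. Introduction

Nesterov and Polyak (2006) showed that cubic regularization drives the gradient norm of a smooth nonconvex function below $\epsilon$ within $O(\epsilon^{-3/2})$ evaluations. Cartis, Gould, and Toint extended this analysis to adaptive methods (2011), to convex constraints (2012), and to equality constraints (2013). Their 2015 paper, called CGT below, treats the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\mathcal F, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $\mathcal F$ is nonempty, closed, and convex. Its main result, Theorem 3.5, bounds the number of evaluations of a two-phase target-following method by $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$, where $\epsilon_p$ and $\epsilon_d$ are primal and dual tolerances.

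The proof in CGT imports its decrease estimate from the 2012 paper. It then derives a separate complexity theorem for least-squares problems, by telescoping the square root of the residual norm and distinguishing fast from slow iterations. Four further lemmas treat the targets and the termination test. One of them uses an auxiliary minimization problem solved in the 2013 paper.

The most streamlined later analysis known to us is that of Cartis, Gould, and Toint (2017). It changes the step and acceptance rules, which allows weaker assumptions and higher-order models, and it treats the first phase by telescoping $\|c\|$ directly. Its second phase still uses the auxiliary problem, together with two classes of target updates and a nested count of inner and outer iterations. Birgin et al. (2016) and Goyens and Grapiglia (2026) obtain different bounds, for other algorithms and for unscaled KKT conditions.

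This paper proves the bound for the algorithm of CGT itself, using no result from these works. The proof rests on three observations.

- The trapezoidal rule is exact for quadratics. This gives the required model decrease in one calculation, whatever the curvature of the model.
- One lower bound on the decrease of the residual norm applies to both phases, so no separate least-squares theorem is needed. This extends the direct telescoping in Lemma 3.1 of the 2017 paper to the whole algorithm.
- By the triangle inequality, the target falls at least as much as the residual norm. This replaces both the auxiliary problem and the nested count.

The statement in CGT needs three corrections. The rule for the regularization weight needs a proviso (section 2.1), and two tolerances are misprinted (section 3.2). More seriously, Lemma 3.4 of CGT divides a criticality measure by a number that may be negative, and we show by example that the theorem's description of the final point can then be false. The evaluation bound is unaffected. We prove the description in all other cases. The same proof gives it without exception when the target is allowed to slide downward during the step.

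Section 2 analyzes one iteration on a least-squares problem. Section 3 proves the theorem and compares it with the printed statement, and section 4 concludes.

## 2. One iteration for constrained nonlinear least-squares problems

### 2.1. The COCARC-S iteration and its model decrease

All norms are Euclidean. For $x\in\mathcal F$, a vector $g$, and a differentiable function $h$, set

$$\chi(x,g)=\max\{\langle g,x-z\rangle : z\in\mathcal F,\ \|z-x\|\le1\},\qquad \chi_h(x)=\chi(x,\nabla h(x)).$$

Thus $\chi_h$ is the criticality measure of CGT. The definition gives

$$0\le\chi(x,g)\le\|g\|,\qquad \chi(x,g)\le\chi(x,g')+\|g-g'\|,\qquad \chi(x,\lambda g)=\lambda\chi(x,g)\ \ (\lambda\ge0). \tag{2.1}$$

To reduce a function $\phi$ from $x\in\mathcal F$, the COCARC-S method uses a symmetric matrix $B$, a weight $\sigma$, and the model

$$M(x+s)=\phi(x)+\langle\nabla\phi(x),s\rangle+\tfrac12\langle s,Bs\rangle+\tfrac13\sigma\|s\|^3 .$$

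> **Algorithm 2.1: One COCARC-S iteration**
>
> The parameters are $\sigma_{\min}>0$, $\gamma_2\ge\gamma_1>1$, $\eta_1\in(0,1)$, and $\kappa_{\rm stop}\in[0,1)$. The input is $x\in\mathcal F$ and $\sigma\ge\sigma_{\min}$.
>
> **Step 1.** Find $x^+=x+s\in\mathcal F$ such that
> $$\chi_M(x^+)\le\min(\kappa_{\rm stop},\|s\|)\,\chi_\phi(x), \tag{2.2}$$
> by following a path $x=z_0,z_1,\dots,z_j=x^+$ in $\mathcal F$ with
> $$M(z_i)\le M(z_{i-1}),\quad \langle\nabla M(z_{i-1}),z_i-z_{i-1}\rangle\le0,\quad \langle\nabla M(z_i),z_i-z_{i-1}\rangle\le0 . \tag{2.3}$$
>
> **Step 2.** The iteration is *successful*, and $x^+$ replaces $x$, if
> $$\phi(x)-\phi(x^+)\ge\eta_1[M(x)-M(x^+)].$$
>
> **Step 3.** After a failure, take the next weight in $[\gamma_1\sigma,\gamma_2\sigma]$. After a success, take it in $[\sigma_{\min},\gamma_1\sigma)$, and no larger than $\sigma$ if $\phi(x^+)\le M(x^+)$.

Condition (2.3) spells out the possibly incomplete line minimizations that CGT require: each starts downhill and ends at a lower or equal value, with a slope that is still nonpositive.

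The last clause of Step 3 agrees with the verbal description in CGT but is absent from their formula (2.9). Without some such clause, the weight could grow geometrically, contrary to their Lemma 2.1.

The next two lemmas recover estimates of Cartis, Gould, and Toint (2012). We prove the first from the error of the trapezoidal rule, a quantity that Marumo and Takeda (2024) use for a different purpose.

**Lemma 2.1.** *If the path (2.3) has at most $\nu$ segments, then $M(x)-M(x^+)\ge\sigma\|s\|^3/(6\nu^3)$.*

*Proof.* On some segment the distance from $x$ grows by at least $\|s\|/\nu$. Write its ends as $x+u$ and $x+v$, and put $a=\|u\|$ and $b=\|v\|$, so that $b-a\ge\|s\|/\nu$. By (2.3),

$$M(x)-M(x^+)\ \ge\ M(x+u)-M(x+v)+\tfrac12\langle\nabla M(x+u)+\nabla M(x+v),\,v-u\rangle .$$

The quadratic part of $M$ contributes zero to the right-hand side. What remains is $\sigma$ times

$$\frac{a^3-b^3}{3}+\frac{\langle au+bv,\,v-u\rangle}{2}=\frac{b^3-a^3-3(b-a)\langle u,v\rangle}{6}\ \ge\ \frac{(b-a)^3}{6},$$

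where the inequality uses $\langle u,v\rangle\le ab$ and $b\ge a$. $\square$

### 2.2. Applying the iteration to a residual

Now let $\phi=\frac12\|r\|^2$. We need the following bounds, with $L\ge1$.

**AS1** The path (2.3) has at most $\nu$ segments. The residual has at most $q$ components $r_i$, each twice continuously differentiable near $[x,x^+]$. For all $i$ and all $z\in[x,x^+]$,

$$\|r(x)\|\le L,\qquad \|\nabla r_i(z)\|\le L,\qquad \|\nabla^2r_i(z)s\|\le L\|s\|,$$

$$\|[\nabla^2r_i(z)-\nabla^2r_i(x)]s\|\le L\|s\|^2,\qquad \|[B-\nabla^2\phi(x)]s\|\le L\|s\|^2 .$$

Under AS1, $r_i$ and $\nabla r_i$ vary by at most $L\|s\|$ along $[x,x^+]$. Consider the formulas

$$\nabla\phi=\sum_i r_i\nabla r_i,\qquad \nabla^2\phi\,s=\sum_i\big(\langle\nabla r_i,s\rangle\nabla r_i+r_i\nabla^2r_i\,s\big).$$

Each term is a scalar $\lambda$ times a vector $v$, and changes between $x$ and $z$ by $[\lambda(z)-\lambda(x)]v(z)+\lambda(x)[v(z)-v(x)]$. The two sums therefore change by at most $2qL^2\|s\|$ and $4qL^2\|s\|^2$. With $K=5qL^2$, we obtain

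$$\|\nabla\phi(x)\|\le K,\qquad \|\nabla\phi(x^+)-\nabla\phi(x)\|\le K\|s\|,\qquad \|[\nabla^2\phi(z)-B]s\|\le K\|s\|^2 . \tag{2.4}$$

The next proof follows the usual outline for adaptive cubic regularization, as in the 2011 and 2012 papers.

**Lemma 2.2.** *Consider successive iterations of Algorithm 2.1, starting with weight $\sigma_0$ and all satisfying AS1 with the same constants. The residual and the convex set may change between iterations. Then at most $\kappa_u$ consecutive iterations fail, and every successful iteration satisfies*

$$\phi(x)-\phi(x^+)\ge\kappa_C\,\chi_\phi(x^+)^{3/2}. \tag{2.5}$$

*The constants $\kappa_u$ and $\kappa_C>0$ depend only on $L$, $q$, $\nu$, $\sigma_0$, and the parameters of Algorithm 2.1.*

*Proof.* Taylor's theorem and (2.4) give

$$\phi(x^+)-M(x^+)\le(\tfrac12K-\tfrac13\sigma)\|s\|^3,\qquad \|\nabla\phi(x^+)-\nabla M(x^+)\|\le(K+\sigma)\|s\|^2. \tag{2.6}$$

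If $\sigma\ge\frac32K$, the iteration therefore succeeds and the weight does not increase. Hence all weights are at most $\sigma_{\max}=\max(\sigma_0,\frac32\gamma_2K)$. Each failure multiplies the weight by at least $\gamma_1$, so we may take $\kappa_u=\log(\sigma_{\max}/\sigma_{\min})/\log\gamma_1$.

Put $g=\nabla\phi(x)$ and $\chi^+=\chi_\phi(x^+)$, and let $z$ attain the maximum defining $\chi_\phi(x)$. The point $x^++(z-x^+)/(1+\|s\|)$ lies in $\mathcal F$, within unit distance of $x^+$. By (2.1) and (2.4),

$$\chi_\phi(x)=\langle g,x^+-z\rangle-\langle g,s\rangle\le(1+\|s\|)\chi(x^+,g)+K\|s\|\le\chi^++3K\|s\|.$$

Combining this with (2.1), (2.2), and (2.6) yields

$$\chi^+\le\chi_M(x^+)+(K+\sigma)\|s\|^2\le\kappa_{\rm stop}\chi^++(4K+\sigma_{\max})\|s\|^2 .$$

Thus $\|s\|^2\ge(1-\kappa_{\rm stop})\chi^+/(4K+\sigma_{\max})$. At a successful iteration, Lemma 2.1 gives $\phi(x)-\phi(x^+)\ge\eta_1\sigma_{\min}\|s\|^3/(6\nu^3)$, and (2.5) follows. $\square$

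We can now state the estimate shared by the two phases.

**Lemma 2.3.** *In the setting of Lemma 2.2, let $\rho,\tau>0$. If a successful iteration has $\|r(x^+)\|\ge\rho$ and $\chi_\phi(x^+)\ge\tau\|r(x^+)\|$, then*

$$\|r(x)\|-\|r(x^+)\|\ \ge\ \min\big[\rho,\ \tfrac23\kappa_C\,\rho^{1/2}\tau^{3/2}\big].$$

*Proof.* Call the minimum $D$ and put $b=\|r(x^+)\|$, so that $D\le\rho\le b$. By (2.5),

$$\|r(x)\|^2\ge b^2+2\kappa_C(\tau b)^{3/2}\ge b^2+3bD\ge(b+D)^2.\qquad\square$$

## 3. The general constrained problem

### 3.1. The two-phase algorithm and its complexity

We return to (1.1). Let $J$ be the Jacobian of $c$, and define

$$\ell(x,y)=f(x)+\langle y,c(x)\rangle,\qquad r(x,t)=\big(c(x),\,f(x)-t\big).$$

We write $\chi_\ell(x,y)$ for $\chi(x,\nabla_x\ell(x,y))$. The algorithm has a *fixed* version, which is that of CGT, and a *sliding* version.

> **Algorithm 3.1: The short-step method for (1.1)**
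>
> The input is $x_0\in\mathcal F$ (after projection, if necessary), $\sigma_0\ge\sigma_{\min}$, and $\delta,\epsilon_p,\epsilon_d\in(0,1)$.
>
> **Phase 1.** From $x_0$, repeat Algorithm 2.1 for $\frac12\|c\|^2$ on $\mathcal F$ until the current point, called $x_1$, satisfies $\|c(x_1)\|\le\delta\epsilon_p$ or $\chi_{\|c\|}(x_1)\le\epsilon_d$. Stop if $\|c(x_1)\|>\delta\epsilon_p$.
>
> **Phase 2.** For $k=1,2,\dots$:
>
> (a) Set $t_k=f(x_k)-\sqrt{\epsilon_p^2-\|c(x_k)\|^2}$. Let $T_k=\{t_k\}$ in the fixed version and $T_k=(-\infty,t_k]$ in the sliding version.
>
> (b) From $(x_k,t_k)$, repeat Algorithm 2.1 for $\frac12\|r\|^2$ on $\mathcal F\times T_k$ until an iteration succeeds. Call the result $(x_{k+1},t_k^+)$, and put
> $$b_k=\|r(x_{k+1},t_k^+)\|,\qquad w=f(x_{k+1})-t_k^+ .$$
>
> (c) Let $\omega=w$ in the fixed version and $\omega=|w|$ in the sliding version. With $c$, $J$, and $\nabla f$ evaluated at $x_{k+1}$, stop if
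> $$b_k>\delta\epsilon_p\quad\text{and}\quad\chi\big(x_{k+1},\,J^Tc+\omega\nabla f\big)\le\epsilon_d\,b_k . \tag{3.1}$$

In the fixed version, step (b) moves only $x$, and (3.1) is the termination test of CGT. Step (a) gives $\|r(x_k,t_k)\|=\epsilon_p$, so the radicand in their update (3.4) equals $\epsilon_p^2-\|c(x_{k+1})\|^2$. Their targets are therefore the same as ours.

The sliding version treats the target as an inequality $f(x)\le t_k$, by the usual device of a slack variable. Its test uses the reflected target of Cartis, Gould, and Toint (2017). The additional row and column of $B$ are given their exact value $(-\nabla f(x_k),1)$, which requires no further evaluation.

Let $\mathcal X$ be the closed convex hull of all iterates and trial points in the variable $x$, and let $\mathcal X_2$ be the corresponding hull for Phase 2. The following assumptions concern only the variable $x$. They are implied by AS3 (in both phases) and AS6–AS11 of CGT.

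**AS2** The set $\mathcal X$ is bounded. Each $c_i$ is twice continuously differentiable near $\mathcal X$ and has a Lipschitz gradient on $\mathcal X$. The same holds for $f$ on $\mathcal X_2$.

**AS3** There are constants $\kappa_L$, $\kappa_B$, and $\nu$ such that every iteration uses at most $\nu$ segments and satisfies

$$\|[B-\nabla^2_{xx}\phi(x)]s\|\le\kappa_B\|s\|^2,\qquad \|[\nabla^2h(z)-\nabla^2h(x)]s\|\le\kappa_L\|s\|^2\quad(z\in[x,x^+])$$

for $h=c_1,\dots,c_m$ and, in Phase 2, for $h=f$.

**AS4** For some $\alpha>0$, we have $f_{\rm low}\le f(x)\le f_{\rm up}$ whenever $x\in\mathcal F$ and $\|c(x)\|\le\alpha$.

By compactness, $c$ and $J$ are bounded on $\mathcal X$, and $\nabla f$ is bounded on $\mathcal X_2$. Each product $\nabla^2h(z)s$ is a derivative of a Lipschitz gradient along $[x,x^+]$, and so is bounded by a constant times $\|s\|$. Moreover, $r$ is affine in $t$, and $\|r(x_k,t_k)\|=\epsilon_p<1$.

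Hence every iteration of either version satisfies AS1 with $q=m+1$ and a single constant $L$ determined by these bounds. As in CGT, the bounds in the assumptions are regarded as problem constants, uniform over the tolerances and starting points considered.

The next lemma transfers the decrease of the residual to the target. A similar relation is built into the target update of the first-order method of Cartis, Gould, and Toint (2014).

**Lemma 3.1.** *The targets are well defined, every Phase 2 iterate satisfies $\|c(x_k)\|\le\epsilon_p$, and*

$$t_k-t_{k+1}\ge\epsilon_p-b_k\ge0 .$$

*Proof.* We have $\|c(x_1)\|\le\epsilon_p$. A successful iteration does not increase the residual norm, so $\|c(x_{k+1})\|\le b_k\le\epsilon_p$. This proves the first two assertions by induction.

By step (a), $t_{k+1}$ is the smallest $t$ with $\|r(x_{k+1},t)\|\le\epsilon_p$. Therefore $t_{k+1}\le t_k^+\le t_k$, and the triangle inequality gives

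$$t_k-t_{k+1}\ \ge\ t_k^+-t_{k+1}=\|r(x_{k+1},t_{k+1})-r(x_{k+1},t_k^+)\|\ \ge\ \epsilon_p-b_k.\qquad\square$$

**Theorem 3.2.** *Suppose that AS2–AS4 hold, that $\epsilon_p\le\alpha$, and that $\epsilon_d\le\epsilon_p^{1/3}$. Then both versions of Algorithm 3.1 stop after at most*

$$\big\lfloor\kappa_{\rm NLO}\,\epsilon_p^{-1/2}\epsilon_d^{-3/2}\big\rfloor \tag{3.2}$$

*evaluations of $f$, $c$, and their derivatives. The constant $\kappa_{\rm NLO}$ depends only on $L$, $m$, $\nu$, $f_{\rm up}-f_{\rm low}$, $\delta$, $\sigma_0$, and the parameters of Algorithm 2.1.*

*The final point $x\in\mathcal F$ satisfies either*

$$\chi_\ell(x,y)\le\epsilon_d\|(y,1)\|\ \text{ for some } y\in\mathbb R^m\quad\text{and}\quad\|c(x)\|\le\epsilon_p, \tag{3.3}$$

*or*

$$\chi_{\|c\|}(x)\le\epsilon_d\quad\text{and}\quad\|c(x)\|>\delta\epsilon_p, \tag{3.4}$$

*except possibly when $\mathcal F\ne\mathbb R^n$ and the fixed version stops in Phase 2 with $f(x)<t_k$.*

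*Proof.* Put $\tau=\epsilon_d/(1+2L)$ and

$$\Delta=\min\big[(1-\delta)\epsilon_p,\ \delta\epsilon_p,\ \tfrac23\kappa_C(\delta\epsilon_p)^{1/2}\tau^{3/2}\big].$$

*Progress.* We claim that every successful iteration that does not end its phase lowers the residual norm by at least $\Delta$.

In Phase 1 this is Lemma 2.3 with $\rho=\delta\epsilon_p$, because $\chi_\phi=\|c\|\,\chi_{\|c\|}$. In Phase 2 the residual norm goes from $\epsilon_p$ to $b_k$, so the claim is immediate if $b_k\le\delta\epsilon_p$.

Suppose that $b_k>\delta\epsilon_p$. Let $\chi^+$ be the criticality measure of $\frac12\|r\|^2$ on $\mathcal F\times T_k$ at the new point, where the gradient is $(J^Tc+w\nabla f,\,-w)$. Varying only $x$ shows that $\chi(x_{k+1},J^Tc+w\nabla f)\le\chi^+$. In the sliding version, lowering $t$ by one shows that $-w\le\chi^+$. In both versions, therefore, $0\le\omega-w\le2\chi^+$. Since (3.1) fails, (2.1) gives

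$$\epsilon_db_k<\chi(x_{k+1},J^Tc+\omega\nabla f)\le(1+2L)\chi^+ .$$

Lemma 2.3 again proves the claim.

*The count.* In Phase 1, each such iteration lowers $\|c\|\in[0,L]$ by at least $\Delta$. In Phase 2, Lemma 3.1 shows that it lowers $t_k\in[f_{\rm low}-1,f_{\rm up}]$ by at least $\Delta$. Each phase has at most one further successful iteration, and at most $\kappa_u$ failures precede any success. Including the evaluations at $x_0$ and $x_1$, the total is at most

$$2+(1+\kappa_u)\Big(2+\frac{L+f_{\rm up}-f_{\rm low}+1}{\Delta}\Big). \tag{3.5}$$

Since $\epsilon_p^{1/2}\epsilon_d^{3/2}\le\epsilon_p<1$, the number $\Delta$ is at least a constant times $\epsilon_p^{1/2}\epsilon_d^{3/2}$, and (3.2) follows.

*The final point.* A stop in Phase 1 gives (3.4). At a stop in Phase 2, we have $b_k=\|(c,\omega)\|\le\epsilon_p$. If $\omega=0$, then (3.1) is (3.4). Otherwise put $y=c/\omega$, so that

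$$J^Tc+\omega\nabla f=\omega\nabla_x\ell(x,y),\qquad b_k=|\omega|\,\|(y,1)\| .$$

If $\omega>0$, dividing the second inequality of (3.1) by $\omega$ gives (3.3). If $\mathcal F=\mathbb R^n$, then $\chi(x,g)=\|g\|$, and division by $|\omega|$ gives (3.3) for either sign. The remaining case, $\omega<0$ with $\mathcal F\ne\mathbb R^n$, is the stated exception. $\square$

The choice $\epsilon_d=\epsilon_p^{2/3}$ gives $O(\epsilon_p^{-3/2})$ evaluations. If the relation between the tolerances is dropped, (3.5) still holds and gives $O(\max[\epsilon_p^{-1},\epsilon_p^{-1/2}\epsilon_d^{-3/2}])$.

The proof treats each iteration separately, so the two versions can be combined. One may run the algorithm of CGT unchanged and continue with the sliding version only if it stops with $f(x)<t_k$. This adds one successful iteration to the count, and always yields (3.3) or (3.4) within a bound of the form (3.2).

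### 3.2. Comparison with the printed statement

We first show that the exception in Theorem 3.2 cannot be removed. Write $x=(u,v)$ and take

$$\mathcal F=[0,1]\times\mathbb R,\qquad f=\tfrac14(6u^3-7u^2-2u),\qquad c=v,\qquad x_0=(0,0).$$

Use exact Hessians, with $\epsilon_p=\frac12$, $\epsilon_d=\delta=\frac14$, $\sigma_0=\frac32$, and $\eta_1=\frac1{10}$. Phase 1 takes no step, $t_1=-\frac12$, and the first model of the fixed version is

$$M(u,v)=\tfrac18-\tfrac14u-\tfrac34u^2+\tfrac12v^2+\tfrac12\|(u,v)\|^3 .$$

Its slope along $v=0$ is negative on $[0,1]$, so one line search reaches its minimizer $x_2=(1,0)$ over $\mathcal F$. The predicted and actual decreases are $\frac12$ and $\frac3{32}$, so the iteration succeeds.

At $x_2$ we have $w=-\frac14$, $b_1=\frac14$, and $J^Tc+w\nabla f=(-\frac18,0)$. The criticality measure in (3.1) is thus zero, and the algorithm stops. However, at both iterates $c=0$ and

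$$\chi_\ell(x,y)=\|(\tfrac12,y)\|>\epsilon_d\|(y,1)\|\quad\text{for every } y .$$

All the assumptions of CGT hold, yet no iterate satisfies (3.3), (3.4), or either alternative of their Theorem 3.5.

Next, that theorem is printed with $\|c\|\le\delta\epsilon_p$ in (3.3) and with $\chi_{\|c\|}\le\epsilon_p$ in (3.4). Lemmas 3.3 and 3.4 of CGT, from which it is deduced, have the tolerances used here.

The printed bound $\chi_{\|c\|}\le\epsilon_p$ follows from (3.4) when $\epsilon_d\le\epsilon_p$, and can fail otherwise. For $f=0$, $c(x)=1+\epsilon_dx$, $\mathcal F=\mathbb R$, and $x_0=0$, the algorithm stops at once with $\|c\|=1$ and $\chi_{\|c\|}=\epsilon_d$.

The printed bound $\|c\|\le\delta\epsilon_p$ is obtained by running the sliding version with tolerances $\delta\epsilon_p$ and $\frac12\epsilon_d$. By (3.5), the cost has the same order. The only new outcome is a point with $0<\|c\|\le\delta\epsilon_p$ and $\chi_{\|c\|}\le\frac12\epsilon_d$. There, $y=\lambda c/\|c\|$ gives

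$$\chi_\ell\le\|\nabla f\|+\tfrac12\lambda\epsilon_d\le\epsilon_d\|(y,1)\|$$

as soon as $\lambda\ge2\|\nabla f\|/\epsilon_d$.

## 4. Conclusions and perspectives

Under the assumptions of CGT, the $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$ bound follows from one fact. Apart from the last in each phase, every successful iteration lowers a bounded quantity by a fixed multiple of $\epsilon_p^{1/2}\epsilon_d^{3/2}$. That quantity is the constraint violation in Phase 1 and the target in Phase 2. Letting the target slide removes the one case in which the original termination test need not certify criticality.

The counting argument uses the inner method only through Lemma 2.2. If another method satisfies that lemma with exponent $(p+1)/p$ in place of $3/2$, the same lines give

$$O\big(\max[\epsilon_p^{-1},\,\epsilon_p^{-1/p}\epsilon_d^{-(p+1)/p}]\big)$$

evaluations. The second term is the order reported by Cartis, Gould, and Toint (2017) for models of degree $p$.

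As in CGT, only evaluations are counted, and the availability of steps satisfying (2.2) and (2.3) with boundedly many segments is assumed. Computing a constrained cubic step can itself be hard; see Kontogiannis, Pagourtzis, and Panageas (2026).

## References

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint (2016), *Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models*, SIAM J. Optim., 26, pp. 951–967.

C. Cartis, N. I. M. Gould, and Ph. L. Toint (2011), *Adaptive cubic regularisation methods for unconstrained optimization. Part II*, Math. Program., 130, pp. 295–319.

C. Cartis, N. I. M. Gould, and Ph. L. Toint (2012), *An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity*, IMA J. Numer. Anal., 32, pp. 1662–1695.

C. Cartis, N. I. M. Gould, and Ph. L. Toint (2013), *On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization*, SIAM J. Optim., 23, pp. 1553–1574.

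C. Cartis, N. I. M. Gould, and Ph. L. Toint (2014), *On the complexity of finding first-order critical points in constrained nonlinear optimization*, Math. Program., 144, pp. 93–106; corrigendum, Math. Program., 161, pp. 611–626.

C. Cartis, N. I. M. Gould, and Ph. L. Toint (2015), *On the evaluation complexity of constrained nonlinear least-squares and general constrained nonlinear optimization using second-order methods*, SIAM J. Numer. Anal., 53, pp. 836–851.

C. Cartis, N. I. M. Gould, and Ph. L. Toint (2017), *Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure $\chi$*, arXiv:1705.04895.

F. Goyens and G. N. Grapiglia (2026), *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134.

A. Kontogiannis, A. Pagourtzis, and I. Panageas (2026), *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880.

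N. Marumo and A. Takeda (2024), *Parameter-free accelerated gradient descent for nonconvex minimization*, SIAM J. Optim., 34, pp. 2093–2120.

Yu. Nesterov and B. T. Polyak (2006), *Cubic regularization of Newton method and its global performance*, Math. Program., 108, pp. 177–205.
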